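\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Abar}{\overline{\mathbf{A}}}
\newcommand{\Nbar}{\overline{\mathbf{N}}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
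\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Community Detectability of Spectral Graph Clustering: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Wu state that spectral graph clustering recovers the $K$ communities of a dense stochastic block model if and only if $\theta=\sum_{k=2}^K(1-\lambda_k)$ is asymptotically positive, where $\lambda_k$ is the $k$-th smallest eigenvalue of the normalized Laplacian. We show that the ``if'' direction is false for every $K\ge3$, so the statement cannot be proved at full strength. We give a short, self-contained proof of a corrected theorem. The ``only if'' direction holds for every $K$. The full equivalence holds for two communities and for the planted partition model. The ``if'' direction holds for every $K$ once $\theta$ is replaced by its smallest term, $1-\lambda_K$. For a nonsingular connection matrix, the proof uses only Hoeffding's inequality, the min-max principle and the eigenvector equation. Singular matrices need one further lemma, which is also proved in full.
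\end{abstract}

\section{Introduction}
Spectral graph clustering (SGC) represents the nodes of a graph by the rows of a matrix of Laplacian eigenvectors and groups these rows by K-means \cite{NJW}. One would like to tell from the observed spectrum whether the result is right. For the stochastic block model (SBM) \cite{HLL} with fixed edge probabilities, the main theorem of Chen and Wu \cite[Theorem 1]{CW} offers such a test: detection is correct exactly when an eigenvalue sum $\theta$ is positive. Their argument combines Lata{\l}a's theorem, Talagrand's inequality and a blockwise analysis of Lagrangian optimality conditions.

We replace that argument by two observations.\\
$\bullet$ \textbf{Eigenvectors can be treated one at a time.} If the connection matrix has $r$ positive eigenvalues, then the first $r$ eigenvectors are nearly constant on each community. The next $K-r$ have nearly zero mean on each community.\\
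$\bullet$ \textbf{K-means does not keep two centers at one place.} If two communities have nearly equal means and the rows are spread out, it is cheaper to merge the two and split a cluster elsewhere.

The first observation also locates an error in \cite{CW}, whose proof accounts only for $r=1$ and $r=K$. Our contributions are as follows.\\
$\bullet$ We prove that $\theta>0$ is necessary for correct detection and that $1-\lambda_K>0$ is sufficient. The latter condition is equivalent to the detectable regime of \cite{CW} (Theorem \ref{thm}).\\
$\bullet$ We obtain the original equivalence whenever $r\in\{1,K\}$. This includes the two-community case together with its boundary (Corollary \ref{cor}).\\
$\bullet$ We give a counterexample to the original statement for every $K\ge3$ (Proposition \ref{prop}).

\section{General Framework}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. The $k$-th largest eigenvalue of a symmetric matrix $\bX$ is $\mu_k(\bX)$. The all-ones vector and matrix are $\bone$ and $\bJ$. The positive constants $c,C$, and those in $O(\cdot)$, are independent of $n$ and may change between occurrences. Vector and matrix error terms refer to $\|\cdot\|$. Throughout, $n$ is large and $\eps=n^{-1/3}$.

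\subsection{Preliminaries}
\textbf{The model.} Fix $K\ge2$ and a symmetric $\bP\in[0,1]^{K\times K}$. The $n$ nodes form communities $\cC_1,\dots,\cC_K$ of sizes $n_\ell\ge cn$, and node $i$ has label $g_i$. Under SBM($K,\bP$), distinct nodes $i,j$ are joined independently with probability $P_{g_ig_j}$. The graphs for different $n$ may be coupled in any way.

We exclude two degenerate situations. First, $\bP$ has no zero row, since otherwise the normalized Laplacian is undefined. Second, if $\bP$ is singular, some entry lies in $(0,1)$. This removes only nonrandom graphs, such as the complete graph, whose second eigenvector is an arbitrary unit vector orthogonal to $\bone$.

Let $r$ be the number of positive eigenvalues of $\bP$. Since $\bone^T\bP\bone>0$, we have $r\ge1$.

\textbf{The embedding.} Let $\bA$ and $\bD$ be the adjacency and degree matrices, and put $\bN=\bD^{-1/2}\bA\bD^{-1/2}$. The normalized Laplacian $\bI-\bN$ has eigenvalues $\lambda_1\le\lambda_2\le\cdots$ and orthonormal eigenvectors $\by_1,\by_2,\dots$, where $\by_1=\bD^{1/2}\bone/\|\bD^{1/2}\bone\|$. Set
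\[
\nu_k=1-\lambda_k,\qquad \theta=\sum_{k=2}^K\nu_k,\qquad \bY=[\by_2~\cdots~\by_K].
\]
The algorithm of \cite{NJW} uses the matrix $\widehat\bY$ obtained by scaling each row of $[\by_1~\bY]$ to unit length.

\textbf{Standard tools.} We use the following consequences of the min-max principle \cite{HJ}. For symmetric $\bX$ and $\bE$, Weyl's inequalities give
\begin{gather*}
|\mu_k(\bX+\bE)-\mu_k(\bX)|\le\|\bE\|,\\
\mu_k(\bX+\bE)\ge\mu_{k+\rank\bE}(\bX).
\end{gather*}
For a positive diagonal $\bT$, Ostrowski's theorem gives $\mu_k(\bT\bX\bT)=\gamma_k\mu_k(\bX)$ with $\min_iT_{ii}^2\le\gamma_k\le\max_iT_{ii}^2$.

Suppose that a function of independent variables changes by at most $c_j$ when the $j$-th variable changes. Then it deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum_jc_j^2)$. This is Hoeffding's inequality for sums \cite{Ho} and McDiarmid's in general \cite{Mc}.

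\subsection{Problem Formulation}
The K-means \emph{cost} of a partition of points $\bx_1,\dots,\bx_n$ is the average squared distance from a point to the mean of its part. The communities are \emph{correctly detected using} $\bY$ if, for all large $n$, they form the unique $K$-part partition of minimum cost for the rows of $\bY$.

As in \cite{CW}, spectral conditions are asymptotic. Thus ``$\theta>0$'' means $\liminf_n\theta>0$, and likewise for ``$1-\lambda_K>0$''. The sign at a finite $n$ is uninformative: an induced matching of $K$ edges, which even an Erd\H{o}s--R\'enyi graph contains, makes $\nu_K$ positive by interlacing. The assertion of \cite[Theorem 1]{CW} is that, almost surely,
\begin{equation}\label{claim}
\text{detection using $\bY$ is correct}\iff\theta>0.
\end{equation}

Let $\bmm_\ell$ be the mean of the points in $\cC_\ell$. We call the points \emph{separated} if
\[
\max_i\|\bx_i-\bmm_{g_i}\|\to0
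\quad\text{and}\quad
\min_{\ell\ne\ell'}\|\bmm_\ell-\bmm_{\ell'}\|\ge c.
\]
The matrix $\bY$ is in the \emph{detectable regime} if the rows of $\sqrt n\,\bY$ are separated. This makes precise the regime of that name in \cite{CW}, where rows agree within communities and differ between them.

\section{Theoretical Analysis: Normalized Laplacian under the SBM}
This section states the auxiliary estimates, proves the corrected theorem, and examines two cases. The lemmas are proved in the supplementary material below. No result of \cite{CW} is used.

\subsection{Matrix Concentration and K-means}
A vector is \emph{block-constant} if it is constant on each community. Let $\bPi$ be the orthogonal projection onto these vectors; it replaces each entry by its community mean. Define
\[
[\Abar]_{ij}=P_{g_ig_j},\quad \bDel=\diag(\Abar\bone),\quad \Nbar=\bDel^{-1/2}\Abar\bDel^{-1/2}.
\]
The diagonal of $\bDel$ takes a value $\Delta_\ell\in[cn,n]$ on $\cC_\ell$, and $\Nbar=\bPi\Nbar=\Nbar\bPi$.

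\begin{lemma}[concentration]\label{lem_conc}
Almost surely, for all large $n$, we have $\|\bA-\E\bA\|\le4\sqrt n$, $\bDel^{-1}\bD=\bI+O(\eps)$, and
\[
\|\bN-\Nbar\|=O(\eps),\qquad \|(\bN-\Nbar)\bv\|_\infty=O(\eps/\sqrt n)
\]
for all block-constant $\bv$ with $\|\bv\|\le1$.
\end{lemma}
\begin{proof}
This is Hoeffding's inequality with a union bound; see Appendix \ref{app_conc}.
\end{proof}

\begin{lemma}[success and failure of K-means]\label{lem_km}
For points in a fixed dimension, the following hold for large $n$.\\
(i) If the points are separated, the true partition is the unique minimizer of the cost.\\
(ii) If the true partition has cost at least $c$ and $\|\bmm_1-\bmm_2\|^2=o(1/\log n)$, it is not a minimizer.
\end{lemma}
\begin{proof}
Part (i) counts centers, and part (ii) merges two parts and splits one; see Appendix \ref{app_km}.
\end{proof}

The last lemma is needed only when $\det\bP=0$.

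\begin{lemma}[singular connection matrices]\label{lem_sing}
If $\bP$ is singular, then with probability tending to one, $\|\bPi\by_k\|\le n^{-c}$ for all $r<k\le K$.
\end{lemma}
\begin{proof}
See the resolvent computation in Appendix \ref{app_sing}.
\end{proof}

\subsection{Guarantees on Community Detectability}
\begin{theorem}[detectability under SBM($K,\bP$)]\label{thm}
The following hold almost surely.\\
(a) If detection using $\bY$ is correct, then $\theta>0$. Moreover, $\theta>0$ if and only if $r\ge2$.\\
(b) $\bY$ is in the detectable regime if and only if $1-\lambda_K>0$, which holds if and only if $\bP$ is positive definite. In this case detection is correct using either $\bY$ or $\widehat\bY$.\\
(c) If $r\in\{1,K\}$, the equivalence \eqref{claim} holds.
\end{theorem}

\begin{proof}
\textbf{Step 1 (eigenvalues).} In the orthonormal basis $\bone_{\cC_\ell}/\sqrt{n_\ell}$ of the block-constant vectors, $\Nbar$ acts as $\bT\bP\bT$, where $\bT=\diag(\sqrt{n_\ell/\Delta_\ell})$. It vanishes on the orthogonal complement. By Ostrowski's theorem, $\Nbar$ has the same numbers of positive and of negative eigenvalues as $\bP$, and each has absolute value at least $c$. Weyl's inequality and Lemma \ref{lem_conc} give
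\[
\nu_k\ge c\quad(k\le r),\qquad \nu_k=O(\eps)\quad(r<k\le K).
\]
So $\theta>0$ is equivalent to $r\ge2$, and $1-\lambda_K>0$ to $r=K$. Since $\bN\by_k=\nu_k\by_k$, we also have
\begin{equation}\label{key}
\nu_k\by_k=\Nbar\by_k+O(\eps).
\end{equation}

\textbf{Step 2 (eigenvectors with $k\le r$).} Applying $\bI-\bPi$ to \eqref{key} gives $\|\by_k-\bPi\by_k\|=O(\eps)$. The error term in \eqref{key} is exactly
\[
\bN(\by_k-\bPi\by_k)+(\bN-\Nbar)\bPi\by_k.
\]
Both summands have entries $O(\eps/\sqrt n)$: the first because the rows of $\bN$ have norm $O(1/\sqrt n)$, and the second by Lemma \ref{lem_conc}. Hence $\sqrt n\,\by_k$ is entrywise within $O(\eps)$ of the block-constant vector $\sqrt n\,\Nbar\by_k/\nu_k$.

\textbf{Step 3 (eigenvectors with $r<k\le K$).} If $\bP$ is nonsingular, Step 1 and \eqref{key} give $c\|\bPi\by_k\|\le\|\Nbar\by_k\|=O(\eps)$. Thus, for all large $n$,
\begin{equation}\label{noise}
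\|\bPi\by_k\|\le n^{-c}\qquad(r<k\le K).
\end{equation}
If $\bP$ is singular, \eqref{noise} holds with probability tending to one by Lemma \ref{lem_sing}. It therefore holds almost surely for infinitely many $n$, which is all that Step 5 needs.

\textbf{Step 4 (the case $r=K$).} By Step 2, the rows of $\sqrt n\,[\by_1~\bY]$ in $\cC_\ell$ are within $O(\eps)$ of their mean $\bb_\ell$. Let $\bQ$ have rows $\sqrt{n_\ell/n}\,\bb_\ell^T$. Orthonormality of the $\by_k$ gives $\bQ^T\bQ=\bI+O(\eps)$. Since $\bQ$ is square, also $\bQ\bQ^T=\bI+O(\eps)$. Thus $\|\bb_\ell\|\ge c$, and $\bb_\ell^T\bb_{\ell'}=O(\eps)$ for $\ell\ne\ell'$. In particular, the rows of $\widehat\bY$ are separated.

All degrees are of order $n$, so the first coordinate of each $\bb_\ell$ is at least $c$. Deleting it leaves the means $\bmm_\ell$ of the rows of $\sqrt n\,\bY$. Therefore
\[
\|\bmm_\ell-\bmm_{\ell'}\|^2\ge-2\bmm_\ell^T\bmm_{\ell'}\ge c,
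\]
and these rows are separated too. Lemma \ref{lem_km}(i) gives correct detection in both cases.

\textbf{Step 5 (the case $r<K$).} Consider those $n$ for which \eqref{noise} holds. For the rows of $\sqrt n\,\bY$, the true partition has cost
\begin{equation}\label{cost}
\|\bY-\bPi\bY\|_F^2\ge\|\by_K-\bPi\by_K\|^2=1-o(1).
\end{equation}
So $\bY$ is not in the detectable regime, which completes (b). If $r=1$, then \eqref{noise} applies to every column of $\bY$, so every $\bmm_\ell$ is $O(n^{-c})$. Detection fails by Lemma \ref{lem_km}(ii). This proves (a), and (c) follows from (a) and (b).
\end{proof}

The proof also shows what $\theta$ measures for general $K$. By Steps 2 and 3, $\|\bPi\bY\|_F^2\to r-1$, almost surely for nonsingular $\bP$ and in probability otherwise. Hence $\theta>0$ holds exactly when $\bY$ avoids the \emph{undetectable regime} of \cite{CW}, defined there by $\bPi\bY\to\mathbf 0$. For $1<r<K$, the matrix $\bY$ is in neither regime.

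\subsection{Case Study: Two Communities}
Write $P_{11}=p_1$, $P_{22}=p_2$ and $P_{12}=q$, and suppose that $n_\ell/n\to\rho_\ell>0$. We recover \cite[Corollary 1]{CW}.

\begin{corollary}[detectability under SBM($2,\bP$)]\label{cor}
Almost surely, the following are equivalent:\\
(i) detection using $\bY$ is correct;\\
(ii) $\theta>0$;\\
(iii) $q<\sqrt{p_1p_2}$;\\
(iv) for some $\beta_1,\beta_2>0$,
\[
\pm\by_2=\beta_1\frac{\bone_{\cC_1}}{\sqrt{n_1}}-\beta_2\frac{\bone_{\cC_2}}{\sqrt{n_2}}+o(1).
\]
\end{corollary}
\begin{proof}
Condition (iii) says that $r=2$, so Theorem \ref{thm} shows that (i)--(iii) are equivalent. If $r=1$, then \eqref{noise} rules out (iv). If $r=2$, then $\by_2$ is an asymptotically block-constant unit vector orthogonal to $\by_1$. The coordinates of $\bPi\by_1$ in the basis $\bone_{\cC_\ell}/\sqrt{n_\ell}$ have positive limits $\alpha_1,\alpha_2$. Hence (iv) holds with $(\beta_1,\beta_2)=(\alpha_2,\alpha_1)$.
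\end{proof}

The planted partition model $\bP=(p-q)\bI+q\bJ$ also has $r\in\{1,K\}$. So \eqref{claim} holds there for every $K$, and both sides are equivalent to $p>q$.

\subsection{Case Study: Three or More Communities}
\begin{proposition}[counterexample to \eqref{claim}]\label{prop}
Let $K\ge3$, let the communities have equal sizes, and let $\bP=(\bJ+\boldsymbol\Sigma)/3$, where $\boldsymbol\Sigma$ is the permutation matrix exchanging $1$ and $2$. Almost surely,
\[
\theta\to\frac{K-2}{K+1}>0,
\]
but for all large $n$ the true partition does not minimize the cost for the rows of $\bY$.
\end{proposition}
\begin{proof}
On block-constant vectors, $\Nbar$ acts as $(\bJ+\boldsymbol\Sigma)/(K+1)$. Its eigenvalues are $1$, then $1/(K+1)$ with multiplicity $K-2$, and $-1/(K+1)$. So $\bP$ is nonsingular, $r=K-1$, and Weyl's inequality gives the limit of $\theta$.

The negative eigenvalue has a unit eigenvector $\bv$ proportional to $\bone_{\cC_1}-\bone_{\cC_2}$. Multiplying \eqref{key} by $\bv^T$ gives
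\[
\Big(\nu_k+\frac1{K+1}\Big)\bv^T\by_k=O(\eps)\qquad(k\le K).
\]
Since $\nu_k\ge-O(\eps)$, the rows of $\sqrt n\,\bY$ satisfy $\|\bmm_1-\bmm_2\|=O(\eps)$. Now apply \eqref{cost} and Lemma \ref{lem_km}(ii).
\end{proof}

Changing the clustering method cannot rescue \eqref{claim}. If $P_{11}$ and $P_{22}$ are raised to $2/3$ in this example, then $r$ is still $K-1$, so $\theta>0$. But the first two rows of $\bP$ now coincide, and the law of the graph does not depend on how $\cC_1\cup\cC_2$ is divided.

The gap in \cite[Appendix B]{CW} is at the end of the analysis of the detectable regime. The limit of $\diag(\nu_2,\dots,\nu_K)$ is treated there as either zero or invertible, whereas its rank is $r-1$.

\section{Related Work}
The success of SGC for positive definite $\bP$ is known in substance. Rohe et al.\ \cite{RCY} bounded the number of misclustered nodes, using the orthogonality of the population rows that reappears in Step 4. They and Bolla \cite{Bo} also pointed out that negative eigenvalues of $\bN$ carry community information. Proposition \ref{prop} exploits the fact that $\bY$ omits the corresponding eigenvectors.

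The closest exact recovery theorem is due to Su et al.\ \cite{SWZ}. They select eigenvectors of $\bN$ by absolute eigenvalue, align them with population eigenvectors, and iterate a contraction to obtain entrywise bounds. Deng et al.\ \cite{DLS} reached the optimal threshold for two equal communities by a leave-one-out argument. The shortest earlier argument we know is that of Lyzinski et al.\ \cite{Ly} for the adjacency matrix. It assumes distinct nonzero eigenvalues and imports matrix concentration and eigenvector perturbation bounds. Multiplying once more by the matrix to obtain entrywise control, as in Step 2, appears there, as does the argument for Lemma \ref{lem_km}(i).

These papers allow sparse graphs, which Theorem 1 of \cite{CW} and our theorem do not. Our simplification comes from density and from comparing $\by_k$ with its own community means. No population eigenvectors, alignment or gaps between nonzero eigenvalues are needed, and the Davis--Kahan argument \cite{DK} reduces to the first sentence of Step 2.

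On the negative side, the logarithmic loss in Lemma \ref{lem_km}(ii), incurred in passing from a vector to a set, is familiar from discrepancy estimates \cite{BN}. Appendix \ref{app_sing} uses standard resolvent techniques, and its density bound adapts the structural $L^2$ bound of Ajanki et al.\ \cite{AEK1}. Finer results on noise eigenvectors, under other hypotheses, are given by Ajanki et al.\ \cite{AEK2} and by Taing and Levin \cite{TL}. We know of no earlier correction of \eqref{claim}.

\section{Conclusion and Future Work}
The number $r$ of positive eigenvalues of $\bP$ determines which columns of $\bY$ are asymptotically block-constant. The test $\theta>0$ checks that at least one column is, and the test $1-\lambda_K>0$ checks that all are. The first is necessary for correct detection and the second is sufficient. When $1<r<K$, K-means can fail, but we do not claim that it always does. Characterizing its success in that range is left open.

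\begin{thebibliography}{99}
\bibitem{NJW} A. Y. Ng, M. I. Jordan, and Y. Weiss, ``On spectral clustering: Analysis and an algorithm,'' in \emph{NIPS}, 2002.
\bibitem{HLL} P. W. Holland, K. B. Laskey, and S. Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol. 5, 1983.
\bibitem{CW} P.-Y. Chen and L. Wu, ``Revisiting spectral graph clustering with generative community models,'' arXiv:1709.04594, 2017.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2013, ch. 4.
\bibitem{Ho} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{Mc} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.
\bibitem{RCY} K. Rohe, S. Chatterjee, and B. Yu, ``Spectral clustering and the high-dimensional stochastic blockmodel,'' \emph{Ann. Statist.}, vol. 39, 2011.
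\bibitem{Bo} M. Bolla, ``Beyond the expanders,'' arXiv:1101.5926, 2011.
\bibitem{SWZ} L. Su, W. Wang, and Y. Zhang, ``Strong consistency of spectral clustering for stochastic block models,'' arXiv:1710.06191, 2017.
\bibitem{DLS} S. Deng, S. Ling, and T. Strohmer, ``Strong consistency, graph Laplacians, and the stochastic block model,'' arXiv:2004.09780, 2020.
\bibitem{Ly} V. Lyzinski, D. L. Sussman, M. Tang, A. Athreya, and C. E. Priebe, ``Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding,'' arXiv:1310.0532, 2013.
\bibitem{DK} C. Davis and W. M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol. 7, 1970.
\bibitem{BN} B. Bollob\'as and V. Nikiforov, ``Hermitian matrices and graphs: Singular values and discrepancy,'' \emph{Discrete Math.}, vol. 285, 2004.
\bibitem{AEK1} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger, ``Quadratic vector equations on complex upper half-plane,'' arXiv:1506.05095, 2015.
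\bibitem{AEK2} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger, ``Universality for general Wigner-type matrices,'' arXiv:1506.05098, 2015.
\bibitem{TL} R. Taing and K. Levin, ``On the effect of misspecifying the embedding dimension in low-rank network models,'' arXiv:2601.06014, 2026.
\bibitem{Ve} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018, ch. 4.
\end{thebibliography}

\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\appendices

\section{Proof of Lemma \ref{lem_conc}}\label{app_conc}
For a fixed unit vector $\bx$, Hoeffding's inequality gives
\[
\Pr\big(|\bx^T(\bA-\E\bA)\bx|\ge2\sqrt n\big)\le2e^{-4n},
\]
because $\sum_{i<j}(2x_ix_j)^2\le2$. The unit sphere has a $1/4$-net of at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net \cite{Ve}. So $\|\bA-\E\bA\|\le4\sqrt n$ except with probability $2\cdot9^ne^{-4n}$.

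By Hoeffding's inequality again, all $nK$ entries of the vectors $(\bA-\E\bA)\bone_{\cC_\ell}$ have absolute value at most $\eps n$, except with probability $2nKe^{-2n^{1/3}}$. Both probabilities are summable, so by Borel--Cantelli both bounds hold almost surely for all large $n$.

The matrix $\Abar-\E\bA$ is diagonal with entries in $[0,1]$. Hence $\bDel^{-1}\bD=\bI+O(\eps)$, and the two remaining estimates hold with $\bDel^{-1/2}\bA\bDel^{-1/2}$ in place of $\bN$. These two matrices differ entrywise by $O(\eps/n)$, which preserves both estimates. \hfill$\square$

\section{Proof of Lemma \ref{lem_km}}\label{app_km}
(i) The true partition has cost $o(1)$, and hence so does any minimizer. Each community has at least $cn$ points, so one of them is within $o(1)$ of its assigned center. Thus each $\bmm_\ell$ has a center within $o(1)$. These $K$ centers are distinct, so there are no others. A minimizer assigns every point to a nearest center, and is therefore the true partition.

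(ii) Merge $\cC_1$ and $\cC_2$. This raises the cost by at most $\|\bmm_1-\bmm_2\|^2=o(1/\log n)$. The cost is still at least $c$, so in some part and some coordinate, the deviations from the mean have sum of squares at least $cn$. After a change of sign, the positive deviations $u_1\ge u_2\ge\cdots$ carry at least half of this sum. Since $\sum_{j\le n}1/j\le1+\log n$, some $j$ satisfies
\[
ju_j^2\ge cn/\log n.
\]
The first $j$ points form a proper subset of their part, because the deviations sum to zero. Give them a new center, shifted from the old one by $u_j$ in that coordinate. This restores $K$ parts and lowers the cost by at least $ju_j^2/n\ge c/\log n$, which exceeds the price of the merge. \hfill$\square$

\section{Proof of Lemma \ref{lem_sing}}\label{app_sing}
Put $\bW=\sqrt n\,\bDel^{-1/2}(\bA-\E\bA)\bDel^{-1/2}$. Its diagonal is zero. Its entries above the diagonal are independent, centered and $O(1/\sqrt n)$, with variances $\sigma_{ij}=O(1/n)$. By Lemma \ref{lem_conc}, there is a constant $L$ such that $\|\bW\|\le L$ with probability tending to one. We show that the top of the spectrum of $\bW$ carries almost all the weight of $\by_k$ and almost none of the weight of a block-constant vector.

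\subsection{Two resolvent estimates}
Let $\eta=n^{-1/10}$, $z=s+\mathrm i\eta$ and $\bG=(\bW-z\bI)^{-1}$, and put $a(s)=n^{-1}\E\im\trace\bG$. For $\bv=\bone_{\cC_\ell}/\sqrt{n_\ell}$ and real $s\ne0$, we claim that
\begin{equation}\label{res}
\E\im\bv^T\bG\bv\le C(a(s)+\eta),\qquad a(s)\le C/|s|.
\end{equation}
Fix $i$, and let $\bG'$ be the resolvent of $\bW$ with row and column $i$ deleted. Let $\bh$ be column $i$ of $\bW$ and let $\bv'$ be $\bv$, each with entry $i$ deleted. Block inversion gives
\begin{gather*}
-1/G_{ii}=z+\bh^T\bG'\bh,\qquad G_{jj}-G'_{jj}=G_{ij}^2/G_{ii},\\
[\bG\bv]_i=G_{ii}(v_i-\bh^T\bG'\bv').
\end{gather*}
Given $\bG'$, the variables $\bh^T\bG'\bh$ and $\bh^T\bG'\bv'$ have means $b=\sum_{j\ne i}\sigma_{ij}G'_{jj}$ and $0$. Their variances are at most $C\|\bG'\|_F^2/n^2$ and $C\|\bG'\bv'\|^2/n$. Both are $O(1/(n\eta^2))$, since $\|\bG'\|\le1/\eta$.

Both $b$ and $\bh^T\bG'\bh$ have nonnegative imaginary part, so
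\[
|G_{ii}+(z+b)^{-1}|\le\eta^{-2}|\bh^T\bG'\bh-b|.
\]
As $b$ depends only on $\bG'$, Cauchy--Schwarz gives
\begin{align*}
|\E[G_{ii}\bh^T\bG'\bv']|&=|\E[(G_{ii}+(z+b)^{-1})\bh^T\bG'\bv']|\\
&\le C/(n\eta^4).
\end{align*}
Multiply by $v_i$ and sum over $i$. Since $\sum_iv_i\le\sqrt n$ and $n^{-1/2}\eta^{-4}=\eta$, we get $\E\bv^T\bG\bv=\sum_iv_i^2\E G_{ii}+O(\eta)$. The first claim follows because $v_i^2\le C/n$.

For the second claim, define $\xi_i$ by
\begin{equation}\label{qve}
-1/G_{ii}=z+\sum_j\sigma_{ij}G_{jj}+\xi_i.
\end{equation}
The identity $\sum_j|G_{ij}|^2=\im G_{ii}/\eta$ gives both $\sum_{j\ne i}|G_{jj}-G'_{jj}|\le1/\eta$ and $|G_{ii}|^2/\im G_{ii}\le1/\eta$. With the variance bound, the former yields $\E|\xi_i|\le C/(\eta\sqrt n)$. The AM--GM inequality, the symmetry of $\sigma_{ij}$, and the imaginary part of \eqref{qve} now give
\begin{align*}
\sum_{i,j}\sigma_{ij}|G_{ii}||G_{jj}|
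&\le\sum_i\frac{|G_{ii}|^2}{\im G_{ii}}\sum_j\sigma_{ij}\im G_{jj}\\
&\le n+\eta^{-1}\sum_i|\xi_i|.
\end{align*}
Multiplying \eqref{qve} by $G_{ii}$ and summing absolute values, we obtain $|z|\sum_i|G_{ii}|\le2n+2\eta^{-1}\sum_i|\xi_i|$. Taking expectations proves the second claim.

\subsection{Block-constant vectors avoid the top of the spectrum}
Let $\tau$ be the largest number for which the expected number of eigenvalues of $\bW$ in $[\tau,\infty)$ is at least $n^{2/3}$. It exists because $\bW$ takes finitely many values, and the expected number in $(\tau,\infty)$ is less than $n^{2/3}$.

By interlacing, changing one row and column of $\bW$ changes the count in $[\tau,\infty)$ by at most one. Apply McDiarmid's inequality to the $n$ independent rows of the lower triangle. It shows that $\mu_{2K}(\bW)\ge\tau$ with probability tending to one. In particular, $\tau\le L$.

We also have $\tau\ge c$. Indeed, $\trace\bW=0$, and $\trace\bW^2\ge cn$ because some entry of $\bP$ lies in $(0,1)$. When $\|\bW\|\le L$, the positive eigenvalues therefore sum to at least $cn/(2L)$. So a fixed fraction of all eigenvalues exceed a positive constant.

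For $0\le\delta\le\tau/2$, let $\bF_\delta$ be the spectral projection of $\bW$ onto $[\tau-\delta,L]$. For each $\mu$ in this interval, the kernel $\im(\mu-z)^{-1}=\eta/((\mu-s)^2+\eta^2)$ has integral at least $\pi/4$ over $s\in[\tau-\delta,L+1]$. By \eqref{res},
\[
\E\|\bF_\delta\bv\|^2\le C\eta+C\int_{\tau-\delta}^{\infty}a(s)\,ds.
\]
The range $s\le\tau+\sqrt\eta$ contributes $O(\delta+\sqrt\eta)$, again by \eqref{res}. On the remaining range, each eigenvalue $\mu\le\tau$ contributes at most $\sqrt\eta/n$ and each larger one at most $\pi/n$. The expected total there is at most $\sqrt\eta+\pi n^{-1/3}$. Summing over the $K$ choices of $\bv$ gives
\begin{equation}\label{top}
\E\|\bF_\delta\bPi\|^2\le C(\delta+\sqrt\eta).
\end{equation}

\subsection{The eigenvector lies at the top of the spectrum}
Work on the event that the bounds of Lemma \ref{lem_conc} hold and $\mu_{2K}(\bW)\ge\tau$. Its probability tends to one. Fix $r<k\le K$, and put $\bM=\sqrt n\,\Nbar$ and $\bS=\bDel^{1/2}\bD^{-1/2}=\bI+O(\eps)$. Then
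\[
\sqrt n\,\bN=\bS\bH\bS,\qquad \bH=\bW+\bM+O(n^{-1/2}).
\]
By Step 1 of the proof of Theorem \ref{thm}, $\bM$ has rank at most $K$, its nonzero eigenvalues have absolute value at least $c\sqrt n$, and $\mu_k(\bM)=0$. Weyl's inequalities give $\tau-O(\eps)\le\mu_k(\bH)\le C$. By Ostrowski's theorem, the same bounds hold for $\sqrt n\,\nu_k$.

Set $t=\max(\tau,\sqrt n\,\nu_k)$ and $\bw=\bS\by_k=\by_k+O(\eps)$. The eigenvector equation $\bH\bw=\sqrt n\,\nu_k\bS^{-2}\bw$ becomes
\[
(t\bI-\bW)\bw=\bM\bw+O(\eps).
\]
Hence $\|\bM\bw\|=O(1)$, and $|\bw^T\bM\bw|\le\|\bM\bw\|^2/(c\sqrt n)=O(\eps)$. Since $t\ge\tau$ and $\bM=\bPi\bM$,
\begin{align*}
\delta\|(\bI-\bF_\delta)\bw\|^2
&\le\bw^T(\bI-\bF_0)(t\bI-\bW)\bw\\
&=\bw^T\bM\bw-\bw^T\bF_0\bPi\bM\bw+O(\eps)\\
&\le C(\|\bF_0\bPi\|+\eps).
\end{align*}
Take $\delta=\eta^{1/8}$, and split $\bw$ into $\bF_\delta\bw$ and $(\bI-\bF_\delta)\bw$. This gives
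\[
\|\bPi\by_k\|^2\le C\|\bF_\delta\bPi\|^2+C\delta^{-1}(\|\bF_0\bPi\|+\eps).
\]
By \eqref{top}, the right-hand side has expectation $O(\eta^{1/8})=O(n^{-1/80})$. Markov's inequality gives $\|\bPi\by_k\|^2\le n^{-1/100}$ with probability tending to one. \hfill$\square$

\end{document}
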